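# Extremes under random censoring: exact conditions for asymptotic normality and a Gaussian approximation over all thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hill, moment, *UH* and maximum likelihood estimators of the extreme value index, adapted to random censoring by Einmahl, Fils-Villetard and Guillou. For each of them we give necessary and sufficient conditions for asymptotic normality and describe the other possible limit laws. No second-order condition, density or continuity is assumed. We also approximate the whole plot of each estimator by a Gaussian process, which gives confidence intervals that remain valid when the threshold is chosen from the data.

## 1. Introduction

Suppose that a very high quantile of a lifetime $X$ with distribution function (df) $F$ has to be estimated. Extrapolation beyond the sample rests on the extreme value index $\gamma_1$ of $F$. In survival and insurance data, $X$ is often censored by an independent variable $Y$ with df $G$. One then sees only $n$ independent copies of
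$$Z=X\wedge Y,\qquad \delta=1_{\{X\le Y\}}.$$
Let $H$ be the df of $Z$, let $\gamma$ be its extreme value index, and let $p$ be the limiting proportion of uncensored observations in its tail. Then $\gamma_1=\gamma/p$.

Following Beirlant et al. (2007), Einmahl, Fils-Villetard and Guillou (2008), henceforth EFG, estimate $\gamma$ from the $k$ largest $Z$'s and divide by the uncensored proportion among them. Their Theorem 1 states, for four such estimators, that
$$\sqrt k\,(\hat\gamma^{(c)}_k-\gamma_1)\xrightarrow{d}\mathcal N(\mu,v),\qquad v=\frac{\sigma^2+\gamma_1^2p(1-p)}{p^2},\tag{1}$$
where $\sigma^2$ is the asymptotic variance of the estimator of $\gamma$. They assume that $F$ and $G$ have densities and that $H$ satisfies a second-order condition with negative second-order parameter. With $p(z)=\mathbb P(\delta=1\mid Z=z)$ and $Q(u)=H^{\leftarrow}(1-u)$, they also require:

- **(E1)** $\sqrt k$ times the second-order rate function at $n/k$ converges;
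- **(E2)** $k^{-1/2}\sum_{i\le k}\{p(Q(i/n))-p\}\to\alpha_2$;
- **(E3)** for each $C$, $p(Q(u))-p(Q(u'))=o(k^{-1/2})$ uniformly in $u\le k/n$ and $|u-u'|\le C\sqrt k/n$.

Brahimi, Meraghni and Necir (2015) relaxed (E2) and (E3) for the Hill estimator, still under second-order conditions. A different family of estimators is built on product-limit integrals; see Worms and Worms (2014), Beirlant, Worms and Worms (2019) and Necir, Guesmia and Meraghni (2026). For that family, Bladt and Rodionov (2023) obtain randomly centred limits from first-order assumptions, under a moment condition which for their Hill estimator means $p>1/2$. All these conditions are sufficient ones, and all concern a single $k$.

Several ideas used below come from the theory of complete heavy-tailed samples. Random centring appears in Csörgő and Mason (1985) and Segers (2001). The role of the increments of $Q$ on the scale $\sqrt k/n$ is known from Csörgő, Haeusler and Mason (1991). Csörgő and Viharos (1995, 1997) showed that the Hill estimator is not asymptotically normal over its whole model, whereas certain least-squares estimators are.

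Our aim is to determine exactly when (1) holds. Theorem 2 does this for all four estimators, in every domain of attraction treated by EFG and for every $p\in(0,1]$. Their theorem is a special case (Corollary 1). Theorem 2 rests on Theorem 1, a Gaussian approximation that holds simultaneously for all thresholds. To our knowledge both theorems are new.

Section 2 contains the results and their proofs. Section 3 gives three examples. In the first, taken from EFG, the attainable rate improves from $n^{-2/13}$ to $n^{-8/25}$. Section 4 applies Theorem 1 to the choice of $k$.

## 2. Estimators and main results

We may write $Z_i=Q(U_i)$, where the pairs $(U_i,\delta_i)$ are i.i.d., $U_i$ is uniform on $(0,1)$ and $\mathbb P(\delta_i=1\mid U_i)=p(Z_i)$. Let $\delta_{(i)}$ be the indicator attached to the order statistic $U_{i,n}$. Then $Z_{n-i+1,n}=Q(U_{i,n})$, and ties are broken at random. Put $V_j=U_{j+1,n}$, $\tau_H=Q(0+)$ and
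$$\pi(u)=\frac1u\int_0^u p(Q(w))\,dw .$$
Our standing assumption is
$$H\in D(G_\gamma),\qquad \tau_H>0,\qquad \pi(u)\to p\in(0,1]\quad(u\downarrow0),\tag{A}$$
and we set $\gamma_1=\gamma/p$. As in EFG, we take $\gamma>0$ for the Hill estimator and $\gamma>-1/2$ for the maximum likelihood (*ML*) estimator.

Assumption (A) covers the three cases of EFG. Suppose that $F$ and $G$ have positive indices $\gamma_1,\gamma_2$. Given $Z>t$, the variables $\log(X/t)$ and $\log(Y/t)$ converge in law to independent exponentials with means $\gamma_1$ and $\gamma_2$. Since $1-H(Q(u))\sim u$, it follows that $\pi(u)\to\gamma_2/(\gamma_1+\gamma_2)$. Negative indices with a common endpoint reduce to this case through $x\mapsto1/(\tau_H-x)$. For $\gamma_1=\gamma_2=0$, EFG assume that $p(z)\to p>0$.

**The estimators.** Let $M_j^{(r)}=j^{-1}\sum_{i\le j}\log^r(Z_{n-i+1,n}/Z_{n-j,n})$ and $UH_j=Z_{n-j,n}M_j^{(1)}$. Then
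$$\hat\gamma_j^{H}=M_j^{(1)},\qquad \hat\gamma_j^{M}=M_j^{(1)}+1-\frac12\Big(1-\frac{(M_j^{(1)})^2}{M_j^{(2)}}\Big)^{-1},\qquad \hat\gamma_j^{UH}=\frac1{j-1}\sum_{i<j}\log\frac{UH_i}{UH_j}.$$
The estimator $\hat\gamma_j^{ML}$ solves the generalized Pareto likelihood equations for the $j$ excesses over $Z_{n-j,n}$. For each of the four estimators,
$$\hat\gamma_j^{(c)}=\hat\gamma_j/\hat p_j,\qquad \hat p_j=j^{-1}\sum_{i\le j}\delta_{(i)}.$$
The index of the *UH*-estimator is shifted by one relative to EFG, so that all four use the same threshold. This is immaterial, because $|\hat p_{j+1}-\hat p_j|\le1/j$.

**First-order theory.** Let $g=\min(\gamma,0)$, $\gamma_+=\max(\gamma,0)$ and $h_\gamma(s)=(s^{-\gamma}-1)/\gamma$, with $h_0=-\log$. Define
$$a(u)=\begin{cases}\gamma Q(u),&\gamma>0,\\ \int_0^1\{Q(us)-Q(u)\}\,ds,&\gamma=0,\\ -\gamma\{\tau_H-Q(u)\},&\gamma<0,\end{cases}$$
and $\tilde a=a/Q$. We use the following standard facts (de Haan and Ferreira, 2006, Chapter 1 and Appendix B). The functions $a$ and $\tilde a$ are regularly varying at $0$ with indices $-\gamma$ and $-g$, and $\tilde a\to\gamma_+$. Locally uniformly in $s>0$, as $u\downarrow0$,
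$$q_u(s):=\frac{Q(us)-Q(u)}{a(u)}\to h_\gamma(s),\qquad l_u(s):=\frac{\log Q(us)-\log Q(u)}{\tilde a(u)}\to h_g(s).$$
For each $\varepsilon>0$, all small $u$ and all $s\in(0,1]$,
$$l_u(s)\le Cs^{-\varepsilon},\qquad q_u(s)\le Cs^{-\gamma_+-\varepsilon},\qquad 1+\gamma q_u(s)\ge C^{-1}s^{-\gamma+\varepsilon}.\tag{2}$$

By the *ML*-estimator we mean the solution $(\hat\gamma,\hat\sigma)$ for which $\hat\gamma a(V_j)/\hat\sigma$ is within $\varepsilon_0$ of $\gamma$ and $\hat\sigma/a(V_j)$ is within $\varepsilon_0$ of $1$. Here $\varepsilon_0$ is a small constant depending on $\gamma$. We shall see that, with probability tending to one, there is at most one such solution, so any consistent solution is this one. If there is none, we put $\hat\gamma_j^{ML}=\infty$.

**Population values.** To each estimator we attach its value $T(u)$ on the top fraction $u$ of the distribution $H$. With $M^{(r)}(u)=\int_0^1\log^r\{Q(us)/Q(u)\}\,ds$, put
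$$T^H=M^{(1)},\qquad T^M=M^{(1)}+1-\frac12\Big(1-\frac{(M^{(1)})^2}{M^{(2)}}\Big)^{-1},\qquad T^{UH}(u)=\int_0^1\log\frac{Q(us)M^{(1)}(us)}{Q(u)M^{(1)}(u)}\,ds.$$

For the *ML*-estimator the population likelihood equations may have no solution, because the fitted support can be too short. We therefore introduce the cut-off $\chi(\beta,x)=\max\{1+\beta x,(1+\gamma x)/2\}$ and set
$$f_1(\beta,y)=\int_0^y\frac{dx}{\chi},\qquad f_2(\beta,y)=\int_0^y\frac{dx}{\chi^2},\qquad f_3(\beta,y)=\int_0^y\frac{x\,dx}{\chi^2},$$
$$I_r(\beta,u)=\int_0^1f_r(\beta,q_u(s))\,ds,\qquad \Psi=I_3-I_1I_2 .$$
We show below that, for small $u$, $\Psi(\cdot,u)$ has a unique zero $\beta_u$ near $\gamma$. We put $T^{ML}(u)=\beta_uI_1(\beta_u,u)$. Whether the fitted support contains the sample is governed by
$$e_n(u)=(\gamma-\beta_u)_+\,\omega_n(u),\qquad \omega_n(u)=\begin{cases}a(u)/a(1/n),&\gamma<0,\\ \{Q(1/n)-Q(u)\}/a(u),&\gamma=0.\end{cases}$$

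In all four cases, $\theta(u)=T(u)/\pi(u)$ is the population value of the adapted estimator.

**The limit process.** Define $\psi$ by $\psi(0)=0$ and the following table.

| estimator | $\psi'(y)$ | $c$ |
|---|---|---|
| Hill | $\gamma$ | $\gamma$ |
| moment | $\gamma_++(1-g)^2(1-2g)\{(1-2g)y-2\}$ | $\gamma_+-(1-g)(1-2g)$ |
| *UH* | $\gamma_++(1-g)\{(1-g)y-2\}/(1+gy)$ | $\gamma-1$ |
| *ML* | $(1+\gamma)^2(y-2)/(1+\gamma y)^2$ | $-(1+\gamma)$ |

Let $\varphi=\psi\circ h_\gamma$ for the *ML*-estimator and $\varphi=\psi\circ h_g$ otherwise. Integration gives $\int_0^1\varphi=c$, and $\sigma^2=\int_0^1(\varphi-c)^2$ is the usual complete-data variance appearing in (1). For independent Wiener processes $W$ and $B$, put
$$\Xi(x)=\frac1{p\sqrt x}\Big\{\int_0^x\{\varphi(y/x)-c\}\,dW(y)-\gamma_1\sqrt{p(1-p)}\,B(x)\Big\},\qquad x>0.$$
Each $\Xi(x)$ is $\mathcal N(0,v)$, and $\Xi(k\,\cdot)$ has the same law as $\Xi$. Finally, let $\ell(t)=\{\log\log(e^et)\}^{1/2}$ for $t\ge1$.

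Throughout, $k=k_n\to\infty$ and $k/n\to0$.

**Theorem 1.** *Assume (A). Then $\theta(u)\to\gamma_1$ as $u\downarrow0$. Let $m_n\le k$ tend to infinity, however slowly. For the ML-estimator with $\gamma\le0$, assume also that*
$$\sup\{e_n(u):m_n/2\le nu\le2k\}\to0.\tag{3}$$
*Then, for each $n$, the sample and $(W,B)$ can be defined on one probability space so that*
$$\max_{m_n\le j\le k}\frac{\big|\sqrt j\,\{\hat\gamma_j^{(c)}-\theta(V_j)\}-\Xi(j)\big|}{\ell(k/j)}\xrightarrow{\mathbb P}0 .$$

Since $\omega_n(u)=O(k^{-\gamma+\varepsilon})$ on the range in (3), that condition holds whenever $\beta_u-\gamma=O(k^{-1/2})$ there. In all other cases, Theorem 1 puts no restriction on the intermediate sequence $k$.

The level $V_k$ fluctuates around $k/n$ on the scale $\sqrt k/n$. For $|x|<\sqrt k/2$, let $u_n(x)=(k+x\sqrt k)/n$ and
$$\mu_n(x)=\sqrt k\,\{\theta(u_n(x))-\gamma_1\},\qquad \Delta_n(x)=\sqrt k\,\frac{Q(k/n)-Q(u_n(x))}{a(k/n)},\qquad R_n(x)=\int_0^xp(Q(u_n(y)))\,dy.$$
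The values of these functions at other $x$ play no role. Let $\xi$ be standard normal.

**Theorem 2.** *Assume (A).*

*(a) The sequence $\sqrt k(\hat\gamma_k^{(c)}-\gamma_1)$ converges in distribution if and only if $\mu_n(\xi)$ does and, for the ML-estimator with $\gamma<0$, $e_n(u_n(\xi))\to0$ in probability. The limit is then the convolution of $\mathcal N(0,v)$ with the limit law of $\mu_n(\xi)$. It equals $\mathcal N(\mu,v)$ exactly when $\mu_n(\xi)\to\mu$ in probability.*

*(b) Let $c\ne0$. Then (1) holds if and only if*

1. *$\sqrt k\,\{\theta(k/n)-\gamma_1\}\to\mu$;*
2. *$E_n(x):=c\{\Delta_n(x)-x\}-\gamma_1\{R_n(x)-px\}\to0$ for every $x\in\mathbb R$;*
3. *for the ML-estimator with $\gamma<0$, $e_n(k/n)\to0$.*

We have $c=0$ only for the moment and *UH*-estimators at $\gamma=1$, and (a) still applies there.

Condition 1 involves only the total bias. The biases of $\hat\gamma_k$ and $\hat p_k$ may each be much larger than $k^{-1/2}$. Condition 2 holds for every $k$ if $p(z)\to p$ and $Q$ is absolutely continuous with $-uQ'(u)\sim a(u)$.

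**Corollary 1.** *Assume (A), $p(z)\to p$ and $\sqrt k(\hat\gamma_k-\gamma)\xrightarrow{d}\mathcal N(b,\sigma^2)$. If $\gamma_1=0$, then (1) holds with $\mu=b/p$. If $\gamma_1\ne0$, then (1) holds with $\mu=(b-\gamma_1\alpha_2)/p$ if and only if*
$$\sqrt k\,\{\pi(k/n)-p\}\to\alpha_2.\tag{4}$$

This contains Theorem 1 of EFG. Their second-order condition and (E1) give the assumed limit of $\hat\gamma_k$. By (E3), the average of $p(Q(i/n))$ over $i\le k$ is $\pi(k/n)+o(k^{-1/2})$, so (E2) gives (4). Applying (E3) $\lceil\sqrt k\rceil$ times shows that the oscillation of $p\circ Q$ on $(0,k/n]$ tends to zero, so $p(z)\to p$. Condition (4) was introduced, as a sufficient condition for the Hill estimator, by Brahimi, Meraghni and Necir (2015).

### Two lemmas

Fix $\eta\in(0,1/2)$, with $\eta>-\gamma$ for the *ML*-estimator. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform in $m_n\le j\le k$ and in all other displayed arguments. Write $\ell_j=\ell(k/j)$, and let $D_j$ be the empirical df of $s_i=U_{i,n}/V_j$, $i\le j$. Put
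$$b_j(s)=j^{-1/2}\{W(js)-sW(j)\},\qquad \int\phi\,db_j:=-\int_0^1b_j\,d\phi .$$
Integration by parts gives $p\,\Xi(j)=\int\varphi\,db_j-\gamma_1\sqrt{p(1-p)/j}\,B(j)$.

**Lemma 1.** *Under (A) there is a construction for which:*

*(a) $\sqrt j\{D_j(s)-s\}=b_j(s)+o_{\mathbb P}(\ell_js^\eta)$ and $\sqrt j\{\hat p_j-\pi(V_j)\}=\sqrt{p(1-p)/j}\,B(j)+o_{\mathbb P}(\ell_j)$;*

*(b) $b_j(s)-b_j(t)=O_{\mathbb P}(\ell_j|s-t|^\eta)$ and $B(j)=O_{\mathbb P}(\ell_j\sqrt j)$, even uniformly over real $j\in(0,k]$;*

*(c) $D_j(s)-s=O_{\mathbb P}(j^{-\eta}s^{1-\eta})$, $D_j(s)=O_{\mathbb P}(s)$, $1/s_1=O_{\mathbb P}(j)$, $nV_j/j=1+o_{\mathbb P}(1)$ and $\hat p_j=p+o_{\mathbb P}(1)$.*

**Proof.** By Komlós, Major and Tusnády (1976), a unit Poisson process $N$ and a Wiener process $W'$ can be coupled so that $N(x)-x-W'(x)=O(\log x)$ a.s. as $x\to\infty$. Take two independent such pairs $(N_i,W_i)$, $i=0,1$. Near $0$, $N_i$ vanishes and $W_i$ is $\eta$-Hölder. Together with the law of the iterated logarithm, this gives an a.s. finite $\Omega$, not depending on $n$, such that for all $x>0$
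$$|N_i(x)-x-W_i(x)|\le\Omega x^\eta,\qquad |N_i(x)-x|\le\Omega x^{1-\eta},\qquad N_i(x)\le\Omega x.\tag{5}$$

By Fernique's theorem, the $\eta$-Hölder norm of a Wiener process on $[0,1]$ has Gaussian tails. Scaling and a union bound over the intervals $[0,2^{1-r}k]$, $r\ge0$, give, uniformly over real $j\in(0,k]$,
$$W_i(y)-W_i(y')=O_{\mathbb P}(\ell_j\,j^{1/2-\eta}|y-y'|^\eta),\qquad 0\le y,y'\le2j.\tag{6}$$
Define
$$W(x)=W_1(px)+W_0((1-p)x),\qquad \sqrt{p(1-p)}\,B(x)=(1-p)W_1(px)-pW_0((1-p)x).$$
These are uncorrelated, hence independent, Wiener processes. If $p=1$, let $B=W_0$. Part (b) follows from (6).

Put $K_1(x)=N_1(x\pi(x/n))$ and $K(x)=K_1(x)+N_0(x-x\pi(x/n))$. The binomial$(n,2k/n)$ and Poisson$(2k)$ laws are within $2k/n$ in total variation (Barbour and Hall, 1984). We can therefore construct the sample so that, with probability tending to one, for all $x\le2k$,
$$K(x)=\#\{i:nU_i\le x\},\qquad K_1(x)=\#\{i:nU_i\le x,\ \delta_i=1\}.$$
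By (5), $x_j=nV_j$ satisfies $K(x_j)=j+1$ and $x_j=j+O_{\mathbb P}(j^{1-\eta})$. For $s<1$ we have $jD_j(s)=K(sx_j)$, so that
$$j\{D_j(s)-s\}=\{K(sx_j)-sx_j\}-s\{K(x_j)-x_j\}+s.$$
With $\pi=\pi(V_j)$, we also have
$$j(\hat p_j-\pi)=(1-\pi)\{N_1(x_j\pi)-x_j\pi\}-\pi\{N_0(x_j(1-\pi))-x_j(1-\pi)\}+O(1).$$
These identities, (5) and $D_j(s_1)=1/j$ give (c).

Finally, $x_j\pi(sV_j)/j=p+o_{\mathbb P}(1)$. Hence (5) and (6) give
$$K_1(sx_j)-sx_j\pi(sV_j)=W_1(psj)+o_{\mathbb P}(\ell_j\sqrt j\,s^\eta),$$
and likewise for $N_0$. Substituting in the two identities proves (a). ∎

**Lemma 2.** *Let $\phi_u\ge0$ be nonincreasing functions on $(0,1)$ that converge pointwise to a continuous $\phi$ as $u\downarrow0$. Suppose that $\phi_u(s)\le Cs^{-\kappa}$ with $0<\kappa<\eta$. Then $L_j=\int\phi_{V_j}\,dD_j-\int_0^1\phi_{V_j}\,ds$ satisfies*
$$L_j=O_{\mathbb P}(j^{-\eta}),\qquad \sqrt j\,L_j=\int\phi\,db_j+o_{\mathbb P}(\ell_j)=O_{\mathbb P}(\ell_j).$$

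**Proof.** Let $S_u(y)$ and $S_0(y)$ be the lengths of the intervals $\{\phi_u>y\}$ and $\{\phi>y\}$. With $u=V_j$,
$$L_j=\int_0^\infty\{D_j(S_u(y))-S_u(y)\}\,dy,$$
where a left limit of $D_j$ is taken if the interval is open. Lemma 1 applies equally to left limits. We have $S_u\to S_0$ a.e. and $S_u(y)^\eta\le\min\{1,(C/y)^{\eta/\kappa}\}$. Hence $\int S_u^\eta=O(1)$ and $\int|S_u-S_0|^\eta\to0$.

The first claim now follows from Lemma 1(c). By Lemma 1(a) and (b), $\sqrt jL_j=\int b_j(S_0(y))\,dy+o_{\mathbb P}(\ell_j)$, which is the second. ∎

### Proof of Theorem 1

We show for each estimator that $T(u)\to\gamma$ and
$$\sqrt j\,\{\hat\gamma_j-T(V_j)\}=\int\varphi\,db_j+o_{\mathbb P}(\ell_j).\tag{7}$$
The theorem then follows from Lemma 1 and the identity
$$\hat\gamma_j^{(c)}-\theta=\{(\hat\gamma_j-T)-\theta(\hat p_j-\pi)\}/\hat p_j,$$
which is the decomposition of EFG with the limits replaced by population values. In sample quantities, $u$ stands for $V_j$.

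*Step 1: the Hill and moment estimators.* Let $\nu_r=\int_0^1l_u^r\,ds$. By (2), $\nu_1\to1/(1-g)$ and $\nu_2\to2/\{(1-g)(1-2g)\}$. We have
$$T^H=\tilde a\nu_1,\qquad T^M=\tilde a\nu_1+1-\tfrac12(1-\nu_1^2/\nu_2)^{-1},$$
so $T\to\gamma$. The estimators are the same functions of $\int l_u^r\,dD_j$. The gradient of $T^M$ in $(\nu_1,\nu_2)$ tends to
$$\big(\gamma_+-2(1-g)^2(1-2g),\ \tfrac12(1-g)^2(1-2g)^2\big).\tag{8}$$
Lemma 2 and the mean value theorem give (7).

*Step 2: the UH-estimator.* Let $S(y)=S_u(y)$ be the length of $\{s\in(0,1):l_u(s)>y\}$. It converges to $S_0(y)=(1+gy)_+^{-1/g}$. Let $\hat S(y)=D_j(S(y)-)$, which is the empirical survival function of $y_i=l_u(s_i)$, $i\le j$. Put $A(y)=\int_y^\infty S$ and $\hat A(y)=\int_y^\infty\hat S$.

We first claim that, for each $\alpha\in(0,1]$ and uniformly in small $u$,
$$\int_y^\infty S^\alpha\le C\,S(y)^{\alpha-1}A(y)\quad\text{if }S(y)>0,\qquad \int_{\{S>0\}}\frac{S^{1+\alpha}}A\le C.\tag{9}$$
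Let $w=S(y)>0$, so that $l_u(w)\le y\le l_u(w-)$. Since $l_u(ws)=l_u(w)+l_{uw}(s)\tilde a(uw)/\tilde a(u)$,
$$\int_y^\infty S^\alpha=w^\alpha\,\frac{\tilde a(uw)}{\tilde a(u)}\int_z^\infty S_{uw}^\alpha\qquad\text{for some }z\in[0,l_{uw}(1-)].$$
By (2), the last integral tends to $1/(\alpha-g)$, uniformly in $w$. Comparison with the case $\alpha=1$ gives the first bound. Potter's inequality then gives $A\ge C^{-1}S^{2-g}$, so $S^{1+\alpha}/A\le CA^{\alpha/(2-g)-1}S$. As $A'=-S$, the second bound follows.

We have $M^{(1)}(us)/M^{(1)}(u)=A(l_u(s))/\{sA(0)\}$ and $\log\{A(y)/A(0)\}=-\int_0^yS/A$. Fubini's theorem therefore gives
$$T^{UH}=M^{(1)}+1-\int S^2/A .$$
On compact subsets of $\{S_0>0\}$, $S/A\to(1-g)/(1+gy)$ uniformly. With (9), this gives $\int S^2/A\to1-g$, so $T^{UH}\to\gamma$.

In the sample,
$$\log\frac{UH_i}{UH_j}=\tilde a(u)y_{i+1}+\log\frac ji-\int_0^{y_{i+1}}\hat S/\hat A.\tag{10}$$
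By (2) and Lemma 1(c), $y_1=O_{\mathbb P}(j^\varepsilon)$. Potter's inequality gives $y_1-y_2\ge C^{-1}s_2^{1-g}\,l_{U_{2,n}}(U_{1,n}/U_{2,n})$, and the last factor converges in law to a positive variable. Hence
$$\int_0^{y_2}\hat S/\hat A=\log\frac{\hat A(0)}{\hat A(y_2)}\le\log\frac{jy_1}{y_1-y_2}=O_{\mathbb P}(\log j).\tag{11}$$
For $y<y_2$, exactly $j\hat S(y)-1$ of $y_2,\dots,y_j$ exceed $y$. Averaging (10) over $i<j$ thus yields
$$\hat\gamma_j^{UH}=M_j^{(1)}+1-\int_0^{y_2}\hat S^2/\hat A+O_{\mathbb P}(j^{\varepsilon-1}).$$

Let $\mathcal Y=\{y\ge0:S(y)>j^{-3/4}\}$. Outside $\mathcal Y$, the sample integral is $O_{\mathbb P}(j^{-3/4}\log j)$ by (11) and Lemma 1(c). The population integral there is at most $j^{-9/16}\int S^{5/4}/A$. Both are $o_{\mathbb P}(j^{-1/2})$.

On $\mathcal Y$, Lemma 1 and (9) give two bounds for each of $\hat S/S-1$ and $\hat A/A-1$:
$$O_{\mathbb P}((jS)^{-\eta})=o_{\mathbb P}(1)\qquad\text{and}\qquad O_{\mathbb P}(\ell_jj^{-1/2}S^{\eta-1}).$$
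In particular $\mathcal Y\subset[0,y_2)$ with probability tending to one. Taylor's formula and (9) give
$$\sqrt j\int_{\mathcal Y}\Big(\frac{\hat S^2}{\hat A}-\frac{S^2}A\Big)=\sqrt j\int_{\mathcal Y}\Big\{\frac{2S}A(\hat S-S)-\frac{S^2}{A^2}(\hat A-A)\Big\}+o_{\mathbb P}(\ell_j).\tag{12}$$

With the factor $\sqrt j$ included, the integrand on the right is $O_{\mathbb P}(\ell_j)S^{1+\eta}/A$. By (9), its integral beyond a fixed $\bar y$ with $S_0(\bar y)>0$ is $O_{\mathbb P}(\ell_j)S(\bar y)^{\eta/2}$. On $[0,\bar y]$, the proof of Lemma 2 gives
$$\sqrt j(\hat S-S)=b_j(S_0)+o_{\mathbb P}(\ell_j),\qquad \sqrt j(\hat A-A)(y)=\int_y^\infty b_j(S_0)+o_{\mathbb P}(\ell_j).$$
The resulting limiting integrand obeys the same tail bound. Letting $S_0(\bar y)\downarrow0$ and using Fubini's theorem, we find that (12) equals
$$\int b_j(S_0(y))\,\frac{2(1-g)-(1-g)^2y}{1+gy}\,dy+o_{\mathbb P}(\ell_j).$$
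Together with Lemma 2 for $M_j^{(1)}$, this is (7).

*Step 3: the ML-estimator with cut-off.* Let $\hat I_r(\beta)=\int f_r(\beta,q_u)\,dD_j$ and $\hat\Psi=\hat I_3-\hat I_1\hat I_2$. The two terms in the maximum defining $\chi$ agree for at most one $x$, so $f_r$ and $\partial_\beta f_r$ are jointly continuous. Since $\chi\ge(1+\gamma x)/2$, (2) gives
$$f_r(\beta,q_u(s))\le Cs^{g-\varepsilon},\qquad |\partial_\beta f_r(\beta,q_u(s))|\le Cs^{2g-\varepsilon}.$$
As $2g>-1$ and $D_j(s)=O_{\mathbb P}(s)$, these bounds provide uniform integrability. Hence $I_r$, $\hat I_r$ and their $\beta$-derivatives converge, uniformly near $\gamma$, to their values for $q_u=h_\gamma$. With $\lambda=(1+\gamma)(1+2\gamma)$, the limits at $\beta=\gamma$ are
$$I_1=1,\qquad I_2=I_3=\partial_\beta(\beta I_1)=\frac1{1+\gamma},\qquad \Psi=0,\qquad \partial_\beta\Psi=-\frac1{(1+\gamma)\lambda}.\tag{13}$$

Consequently $\Psi(\cdot,u)$ has a unique zero $\beta_u$ in $[\gamma-\varepsilon_0,\gamma+\varepsilon_0]$. With probability tending to one, $\hat\Psi$ has a unique zero $\tilde\beta_j$ there. Both zeros tend to $\gamma$, so $T^{ML}\to\gamma$. By the mean value theorem and Lemma 2,
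$$\tilde\beta_j-\beta_u=\{(1+\gamma)\lambda+o_{\mathbb P}(1)\}\hat\Psi(\beta_u)=O_{\mathbb P}\big(\min\{j^{-\eta},\ell_jj^{-1/2}\}\big).\tag{14}$$
Put $\tilde\gamma_j=\tilde\beta_j\hat I_1(\tilde\beta_j)$. Then $\tilde\gamma_j=\beta_u\hat I_1(\beta_u)+\{\lambda+o_{\mathbb P}(1)\}\hat\Psi(\beta_u)$. Lemma 2 gives (7) for $\tilde\gamma_j$, with
$$\psi=\gamma f_1+\lambda\{f_3-f_2-f_1/(1+\gamma)\}=(1+\gamma)^2(f_3-2f_2)\qquad\text{at }\beta=\gamma.$$
This is the function in the table. Condition (3) has not been used so far.

*Step 4: removing the cut-off.* We use the usual reduction of the likelihood equations to one dimension (Grimshaw, 1993; Drees, Ferreira and de Haan, 2004). Let $y^*=q_u(s_1)$. For $1+\beta y^*>0$, define $J_r(\beta)$ like $\hat I_r(\beta)$, but with $1+\beta x$ in place of $\chi$.

With scale $\varsigma$ and shape $\beta\varsigma$, the mean log-likelihood of the $q_u(s_i)$ is $-\log\varsigma-(\beta+1/\varsigma)J_1(\beta)$. Since $J_1'=-J_3$ and $J_1-\beta J_3=J_2$, the likelihood equations are
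$$\varsigma=J_1,\qquad J_3=J_1J_2 .$$

To prove uniqueness, let $\hat S$ now denote the empirical survival function of the $q_u(s_i)$. Then
$$(J_3-J_1J_2)'=\int_0^{y^*}\frac{x}{(1+\beta x)^3}\{2J_1+(1+\beta x)J_2-2x\}\hat S(x)\,dx.$$
At a root, $J_2=J_1/(1+\beta J_1)$. If $(\beta,J_1)$ is within $\varepsilon_0$ of $(\gamma,1)$, the affine function in braces has coefficients close to those of $\{3+2\gamma-(2+\gamma)x\}/(1+\gamma)$. It is therefore negative for $x\ge2$.

By (13) and $\gamma>-1/2$, there is $\bar x>2$ with $1+\gamma\bar x>0$ such that the limiting integral over $[0,\bar x]$ is negative. For small $\varepsilon_0$ and with probability tending to one, the derivative is thus negative at every root in the neighbourhood. As $J_1$ is monotone, the neighbourhood corresponds to an interval of values of $\beta$. It therefore contains at most one root $\hat\beta_j$.

The cut-off is inactive on $[0,y^*]$ exactly when
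$$(\gamma-\beta)\zeta_j\le1/2,\qquad\text{where }\zeta_j=y^*/(1+\gamma y^*).\tag{15}$$
By the two uniqueness statements, if (15) holds at $\tilde\beta_j$ or at $\hat\beta_j$, then $\hat\beta_j=\tilde\beta_j$ and $\hat\gamma_j^{ML}=\tilde\gamma_j$.

For $\gamma>0$ we have $\zeta_j\le1/\gamma$, so (15) holds at $\tilde\beta_j$ with probability tending to one. For $\gamma\le0$, (2) gives $\zeta_j=O_{\mathbb P}(j^{-\gamma+\varepsilon})$. We also have $\zeta_j=O_{\mathbb P}(\omega_n(V_j))$:

- for $\gamma<0$, because $y^*\le1/|\gamma|$ and $1+\gamma y^*=a(U_{1,n})/a(V_j)$;
- for $\gamma=0$, because $Z_{n,n}-Q(1/n)=O_{\mathbb P}(a(1/n))$ and $Q(1/n)-Q(V_j)\ge a(1/n)$ with probability tending to one.

So, by (14),
$$(\gamma-\tilde\beta_j)_+\,\zeta_j\le O_{\mathbb P}(1)\,e_n(V_j)+o_{\mathbb P}(1).\tag{16}$$
Under (3) the right-hand side is $o_{\mathbb P}(1)$, which completes the proof. ∎

### Proof of Theorem 2

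Take $m_n=k$. In Steps 1–3, the *ML*-estimator is replaced by $\tilde\gamma_k$ and the conditions on $e_n$ are omitted. Step 4 returns to $\hat\gamma_k^{ML}$.

*Step 1: part (a).* Apply Lemma 2 to the two monotone parts of $\varphi$, and use (7). With $\xi_n=(nV_k-k)/\sqrt k$, this gives
$$\sqrt k(\hat\gamma_k^{(c)}-\gamma_1)=\mu_n(\xi_n)+\Sigma_n+o_{\mathbb P}(1),\qquad \Sigma_n=\frac1{p\sqrt k}\sum_{i\le k}\big[\varphi(s_i)-c-\gamma_1\{\delta_{(i)}-\pi(V_k)\}\big].$$
Given $V_k=u$, the pairs $(s_i,\delta_{(i)})$, taken in random order, are i.i.d. Their first coordinate is uniform, and $\mathbb P(s\le t,\delta=1)=t\pi(ut)\to tp$.

The summands of $\Sigma_n$ are therefore conditionally centred, with uniformly integrable squares, and the two coordinates are asymptotically independent. Lindeberg's theorem gives $\mathbb E(e^{it\Sigma_n}\mid V_k)\to e^{-vt^2/2}$ in probability.

By Stirling's formula and Scheffé's lemma, $\xi_n$ converges to $\xi$ in total variation. Thus
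$$\mathbb E\exp\{it\sqrt k(\hat\gamma_k^{(c)}-\gamma_1)\}=e^{-vt^2/2}\,\mathbb Ee^{it\mu_n(\xi)}+o(1).$$
Lévy's continuity theorem proves (a), also along subsequences.

*Step 2: the effect of moving the threshold.* Let $u'=u(1+t)$ and $d=-q_u(1+t)$, with $u,t\to0$. Then $d\to0$. In this step $o$ means $o(|d|+|t|)$. We claim that
$$T(u')-T(u)=c(d-t)+o.\tag{17}$$

Put $\tilde d=-l_u(1+t)$, so that $\tilde d=d+o$, and let $\nu_r'=M^{(r)}(u')/\tilde a(u)^r$. Then
$$(1+t)\nu_r'=\int_0^{1+t}(l_u+\tilde d)^r\,ds=\int_0^1(l_u+\tilde d)^r\,ds+o.$$
Hence $\nu_1'-\nu_1=d-t\nu_1+o$ and $\nu_2'-\nu_2=2d\nu_1-t\nu_2+o$. This gives (17) for the Hill estimator and, by (8), for the moment estimator.

For $\Lambda=\log(QM^{(1)})$, the same expansion gives $\Lambda(u')-\Lambda(u)=(1-\gamma)d-t+o$. Therefore
$$T^{UH}(u')=\frac1{1+t}\int_0^{1+t}\{\Lambda(us)-\Lambda(u)\}\,ds-\{\Lambda(u')-\Lambda(u)\}=T^{UH}(u)+(\gamma-1)(d-t)+o.$$

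For the *ML*-estimator with $\gamma\ne0$, we have $a(u')=a(u)(1-\gamma d)$ exactly. If $\gamma=0$, then $T^{ML}(u')$ is unchanged by rescaling $a(u')$, so we may use the same formula. Thus
$$(1+t)I_r(\beta_u,u')=\int_0^1f_r\Big(\beta_u,\frac{q_u(s)+d}{1-\gamma d}\Big)ds+o.$$
The $d$-derivative of the integrand is $(1+\gamma y)\partial_yf_r(\beta_u,y)/(1-\gamma d)$, evaluated at $y=(q_u(s)+d)/(1-\gamma d)$. By (2), it is bounded in absolute value by $Cs^{g-\varepsilon}$. It converges to $-s\,\frac{d}{ds}f_r(\gamma,h_\gamma(s))$, whose integral is the limit $I_r$ in (13). Hence
$$I_r(\beta_u,u')-I_r(\beta_u,u)=(d-t)I_r+o,\qquad \Psi(\beta_u,u')=-\frac{d-t}{1+\gamma}+o.$$
By (13), the zero of $\Psi$ moves by $-\lambda(d-t)+o$. So $T^{ML}$ changes by $\{\gamma-\lambda/(1+\gamma)\}(d-t)+o$, which is (17). We record that, for $\gamma<0$,
$$\beta_{u'}-\beta_u=O(|d|+|t|).\tag{18}$$

*Step 3: part (b).* Take $u=k/n$, $t=x/\sqrt k$ and $d=\Delta_n(x)/\sqrt k$. The definition of $\pi$ gives
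$$\sqrt k\{\pi(u_n(x))-\pi(k/n)\}=R_n(x)-px+o(1).\tag{19}$$
Together with (17), this yields
$$\mu_n(x)=\mu_n(0)+E_n(x)/p+o(1+|\Delta_n(x)|).\tag{20}$$
Note that $\Delta_n$ is nondecreasing, $R_n$ is $1$-Lipschitz, and both vanish at $0$.

Suppose that conditions 1 and 2 hold. Since $c\neq0$, $\Delta_n(x)$ is bounded for each $x$. By (20), $\mu_n(x)\to\mu$ for every $x$, and (a) gives (1).

Conversely, suppose that (1) holds. By (a), every subsequence has a further subsequence along which $\mu_n(x)\to\mu$ for almost all $x$. Take two such points $x_-<0<x_+$ and subtract the corresponding relations (20). As $\Delta_n(x_-)\le0\le\Delta_n(x_+)$ and $c\ne0$, both values are bounded. Hence $\Delta_n$ is locally bounded, and $\mu_n(0)+E_n(x)/p\to\mu$ on a dense set.

Each $E_n$ is the sum of a monotone function and a function with Lipschitz constant at most $|c|+|\gamma_1|$. The convergence therefore extends to every $x$. Taking $x=0$ gives condition 1, and condition 2 follows.

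*Step 4: the ML-estimator.* For $\gamma>0$, we have seen that $\hat\gamma_k^{ML}=\tilde\gamma_k$ with probability tending to one.

Let $\gamma=0$. If either $\sqrt k\hat\gamma_k^{ML}$ or $\sqrt k\tilde\gamma_k$ is tight, the corresponding root is $O_{\mathbb P}(k^{-1/2})$. Since $\zeta_k=O_{\mathbb P}(k^\varepsilon)$, (15) holds at that root, and again the estimators coincide with probability tending to one.

Let $\gamma<0$. If $e_n(V_k)=o_{\mathbb P}(1)$, the estimators coincide by (16). To finish (a), it suffices to show that tightness of $\sqrt k(\hat\gamma_k^{ML}/\hat p_k-\gamma_1)$ forces $e_n(V_k)=o_{\mathbb P}(1)$.

Put $w_n=a(1/n)/a(k/n)$. Then $\sqrt k\,w_n\to\infty$ and $w_n\omega_n(V_k)\to1$ in probability. Tightness gives $\hat\gamma_k^{ML}=\gamma_1\pi(V_k)+O_{\mathbb P}(k^{-1/2})$. Let $z(u)=\gamma I_1(\gamma,u)-\gamma_1\pi(u)$. Since $(\beta J_1)'=J_2$, Lemma 2 and the mean value theorem give
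$$(\gamma-\hat\beta_k)J_2(\beta^*)=\gamma J_1(\gamma)-\hat\gamma_k^{ML}=z(V_k)+o_{\mathbb P}(w_n)\tag{21}$$
for some $\beta^*$ between $\hat\beta_k$ and $\gamma$.

By monotonicity, $J_2(\beta^*)$ lies between $J_2(\gamma)$ and $J_2(\hat\beta_k)=J_1(\hat\beta_k)/(1+\hat\gamma_k^{ML})$. It therefore lies in a fixed interval $[1/C,C]$ with probability tending to one. The constraint $1+\hat\beta_ky^*>0$ and regular variation give
$$\gamma-\hat\beta_k<\frac{1+\gamma y^*}{y^*}=w_n\big\{|\gamma|(ks_1)^{-\gamma}+o_{\mathbb P}(1)\big\}.$$
Thus $z(V_k)/w_n\le C(ks_1)^{-\gamma}+o_{\mathbb P}(1)$.

Now $ks_1$ is independent of $V_k$ and is asymptotically standard exponential. Given $r>0$, choose $r'>0$ with $C(r')^{-\gamma}<r/2$. Then
$$\mathbb P\{z(V_k)>rw_n\}\,\mathbb P\{ks_1<r'\}\to0,$$
while the second factor has a positive limit. Hence $z(V_k)_+=o_{\mathbb P}(w_n)$, and (21) gives $(\gamma-\hat\beta_k)_+=o_{\mathbb P}(w_n)$. So (15) holds at $\hat\beta_k$, and $\hat\beta_k=\tilde\beta_k$ with probability tending to one. By (14), $e_n(V_k)=o_{\mathbb P}(1)$, as required.

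In (b), $\Delta_n$ is locally bounded under either side of the equivalence. Then (18) gives $e_n(u_n(x))=\{1+o(1)\}e_n(k/n)+o(1)$ for each $x$. The condition on $e_n$ in (a) is therefore equivalent to condition 3. ∎

### Proof of Corollary 1

Apply Theorem 2(a) with $\delta\equiv1$. It shows that $\sqrt k\{T(u_n(\xi))-\gamma\}\to b$ in probability, and that the condition on $e_n$ holds where it is needed. Since $R_n(x)\to px$, (19) gives
$$\pi(u_n(\xi))\,\mu_n(\xi)=b-\gamma_1\sqrt k\{\pi(k/n)-p\}+o_{\mathbb P}(1).$$
A second application of Theorem 2(a) finishes the proof. ∎

## 3. Examples

**Example 1 (a faster rate).** Let $1-F(x)=\{\beta_1/(\beta_1+x^{\tau_1})\}^{\lambda_1}$, the Burr$(\beta_1,\tau_1,\lambda_1)$ tail. Let $G$ be any continuous df with a positive index, and consider the Hill estimator.

The hazard rate $r$ of $F$ satisfies $\gamma_1x\,r(x)=1-\beta_1/(\beta_1+x^{\tau_1})$. Since
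$$\theta(u)=\int_{Q(u)}^\infty\{1-H(x)\}\frac{dx}x\Big/\int_{Q(u)}^\infty\{1-H(x)\}\,r(x)\,dx,$$
Karamata's theorem gives $\theta(u)-\gamma_1\sim\gamma_1\beta_1Q(u)^{-\tau_1}/(1+\gamma\tau_1)$. Moreover,
$$R_n(x)=\frac n{\sqrt k}\int_{Q(u_n(x))}^{Q(k/n)}(1-H)\,r=\{1+o(1)\}\,p\Delta_n(x).$$
As $|R_n(x)|\le|x|$ and $E_n=\gamma_1(p\Delta_n-R_n)$, condition 2 always holds. So (1) holds if and only if
$$\frac{\gamma_1\beta_1}{1+\gamma\tau_1}\sqrt k\,Q(k/n)^{-\tau_1}\to\mu .$$

EFG simulate a Burr$(10,4,1)$ distribution censored by a Burr$(10,1,0.5)$ distribution, for which $\gamma=2/9$. Their conditions require $k=O(n^{4/13})$. Brahimi, Meraghni and Necir (2015) observed that the leading bias due to $G$ cancels, but their conditions impose the same restriction. The exact range is $k=O(n^{16/25})$, with $k/n^{16/25}$ convergent. The best rate in (1) thus improves from $n^{-2/13}$ to $n^{-8/25}$.

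**Example 2 (censoring determined by $Z$).** Fix $\gamma>0$ and $p\in(0,1)$. Let $\mathcal A$ be the set of $z\ge1$ for which the fractional part of $z^{1/\gamma}$ is less than $p$. On $[1,\infty)$, give $F$ the hazard rate $1_{\mathcal A}(z)/(\gamma z)$ and $G$ the hazard rate $1_{\mathcal A^c}(z)/(\gamma z)$.

Then $F$ and $G$ are absolutely continuous, with indices $\gamma/p$ and $\gamma/(1-p)$, and $Q(u)=u^{-\gamma}$. Here $p(z)=1_{\mathcal A}(z)$ has no limit, and (E3) fails for every $k$. This confirms the doubt expressed by Brahimi, Meraghni and Necir (2015) that regular variation makes $p(z)$ converge.

Nevertheless, $T\equiv\gamma$ and $\pi(u)=p+O(u)$, so $\mu_n(x)=O(k^{3/2}/n)$. All four estimators satisfy (1) with $\mu=0$ whenever $k=o(n^{2/3})$, although $\delta$ is a function of $Z$.

**Example 3 (rounded data).** Round up to integers two independent variables with tails $x^{-1/\gamma_1}$ and $x^{-1/\gamma_2}$, $x\ge1$. (For the Hill estimator on complete lattice data, see Matsui, Mikosch and Tafakori, 2013.) Then $Q(u)=\lceil u^{-\gamma}\rceil$ and $p(z)=p+O(1/z)$, so $R_n(x)\to px$.

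Uniformly in $s\le1$, $Q(us)/Q(u)=s^{-\gamma}\{1+O(u^\gamma)\}$. Hence $\theta(u)-\gamma_1=O(u^\gamma)$ for all four estimators. Put $\kappa_n=\sqrt k/a(k/n)$. Then $\mu_n(x)=O(\kappa_n)$, while $\Delta_n$ takes its values in $\kappa_n\mathbb Z$. For $c\ne0$, Theorem 2 shows that (1) holds for some $\mu$ if and only if $\kappa_n\to0$, that is,
$$k=o\big(n^{2\gamma/(1+2\gamma)}\big).$$

Suppose instead that $c\ne0$ and $\kappa_n\to\kappa\in(0,\infty)$. Every subsequential limit $\Delta$ of $\Delta_n$ takes values in $\kappa\mathbb Z$ and satisfies $|\Delta(x)-x|\le\kappa$. By (20), $\sqrt k(\hat\gamma_k^{(c)}-\gamma_1)$ is tight, and each of its limit laws is the convolution of $\mathcal N(0,v)$ with a nondegenerate law of bounded support. By Cramér's decomposition theorem, none of these laws is normal.

## 4. Application to the choice of $k$

In their analysis of AIDS survival data, EFG plot the estimates against $k$ and read off the level of a stable stretch. A limit theorem for one deterministic $k$ does not cover such a procedure. Theorem 1 covers two versions of it: selecting a point of the plot, and averaging over a prescribed stretch.

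**Corollary 2.** *Under the conditions of Theorem 1, suppose that $m_n/k\to0$ and $\sup_{u\le2k/n}\sqrt{nu}\,|\theta(u)-\gamma_1|\to0$. Then*
$$\max_{m_n\le j\le k}\frac{\sqrt j\,|\hat\gamma_j^{(c)}-\gamma_1|}{\ell(k/j)}\xrightarrow{d}\mathcal S:=\sup_{0<s\le1}\frac{|\Xi(s)|}{\ell(1/s)}<\infty .$$
*If $\ell$ is replaced by a positive continuous function that is $o(\ell)$ at infinity, the maximum tends to infinity in probability.*

**Proof.** By Theorem 1 and Lemma 1(c), we may replace $\sqrt j(\hat\gamma_j^{(c)}-\gamma_1)$ by $\Xi(j)$. After rescaling, we are maximizing one continuous process over grids that become dense in $(0,1]$. This gives the convergence, and Lemma 1(b) shows that $\mathcal S$ is finite.

The sequence $\Xi(2^{-i})$ is stationary Gaussian. By the Cauchy–Schwarz inequality, its covariances decay geometrically. The maximum of its first $N$ terms is therefore asymptotic to $\sqrt{2v\log N}$ in probability (Berman, 1964), while $\ell(2^N)\sim\sqrt{\log N}$. Restricting to $j=\lceil2^{-i}k\rceil$, $i\le N$, and letting first $n$ and then $N$ tend to infinity proves the last claim. ∎

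Thus, for any data-dependent $\hat\jmath\in[m_n,k]$, the interval
$$\hat\gamma_{\hat\jmath}^{(c)}\pm z\,\ell(k/\hat\jmath)/\sqrt{\hat\jmath}$$
has asymptotic coverage at least $\mathbb P(\mathcal S<z)$. The law of $\mathcal S$ depends only on $(\gamma,p)$. Sequences $k$ satisfying the bias condition always exist, because $\theta(u)\to\gamma_1$.

Averaging was proposed for the complete-data Hill estimator by Resnick and Stărică (1997). It makes condition 2 of Theorem 2 unnecessary.

**Corollary 3.** *Let $m_n=\lfloor\alpha k\rfloor$ with $0<\alpha<1$. Under the conditions of Theorem 1,*
$$\frac{\sqrt k}{k-m_n}\Big\{\sum_{m_n<j\le k}\hat\gamma_j^{(c)}-n\int_{m_n/n}^{k/n}\theta(u)\,du\Big\}\xrightarrow{d}\frac1{1-\alpha}\int_\alpha^1\frac{\Xi(s)}{\sqrt s}\,ds,$$
*and the limit is centred normal.*

**Proof.** Put $\theta_0=\theta-\gamma_1$, which tends to zero uniformly on $(0,2k/n]$. The sums
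$$\sum_{m_n<j\le k}\theta_0(V_j)\qquad\text{and}\qquad\sum_{i\le n}\theta_0(U_i)1_{\{m_n<nU_i\le k\}}$$
differ by $O_{\mathbb P}(\sqrt k)$ terms, each uniformly $o_{\mathbb P}(1)$. The second sum has mean $n\int_{m_n/n}^{k/n}\theta_0$ and variance $o(k)$. The random centring of Theorem 1 may therefore be replaced by the integral. What remains is a Riemann sum of $\Xi(ks)/\sqrt s$, which converges in law to the stated limit. ∎

In particular, the averaged Hill, moment and *UH*-estimators are asymptotically normal around a deterministic centre for every distribution satisfying (A) and every intermediate $k$. This includes the cases of Example 3 in which the original estimators have non-normal limits.

## References

Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95**, 473–480.

Beirlant, J., Guillou, A., Dierckx, G. and Fils-Villetard, A. (2007). Estimation of the extreme value index and extreme quantiles under random censoring. *Extremes* **10**, 151–174.

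Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. *J. Statist. Plann. Inference* **202**, 31–56.

Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.* **35**, 502–516.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

Brahimi, B., Meraghni, D. and Necir, A. (2015). Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. *Math. Methods Statist.* **24**, 266–279.

Csörgő, S., Haeusler, E. and Mason, D.M. (1991). The asymptotic distribution of extreme sums. *Ann. Probab.* **19**, 783–811.

Csörgő, S. and Mason, D.M. (1985). Central limit theorems for sums of extreme values. *Math. Proc. Cambridge Philos. Soc.* **98**, 547–558.

Csörgő, S. and Viharos, L. (1995). On the asymptotic normality of Hill's estimator. *Math. Proc. Cambridge Philos. Soc.* **118**, 375–382.

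Csörgő, S. and Viharos, L. (1997). Asymptotic normality of least-squares estimators of tail indices. *Bernoulli* **3**, 351–370.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab.* **14**, 1179–1201.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli* **14**, 207–227.

Grimshaw, S.D. (1993). Computing maximum likelihood estimates for the generalized Pareto distribution. *Technometrics* **35**, 185–191.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34**, 33–58.

Matsui, M., Mikosch, T. and Tafakori, L. (2013). Estimation of the tail index for lattice-valued sequences. *Extremes* **16**, 429–455.

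Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Resnick, S. and Stărică, C. (1997). Smoothing the Hill estimator. *Adv. in Appl. Probab.* **29**, 271–293.

Segers, J. (2001). Residual estimators. *J. Statist. Plann. Inference* **98**, 15–27.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes* **17**, 337–358.
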